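\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\reach}{\textsc{NNReach}\xspace}
\newcommand{\threesat}{\textsc{3sat}\xspace}
\newcommand{\indset}{\textsc{Independent Set}\xspace}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}
\title{One Reduction Suffices for Reachability\\ in the Simplest Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Reduction Suffices for Reachability in Neural Networks}
\institute{}
\maketitle

\begin{abstract}
S\"alzer and Lange proved that reachability in ReLU networks is NP-complete, and that
it stays so if either the structure of the network or the set of its parameters is
severely restricted. We obtain all of their lower bounds from one short reduction,
which uses no Boolean gadgets and never forces an input to be discrete. Its networks
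have one hidden layer and one output, and each weight and bias is one of two
arbitrarily prescribed rationals of opposite sign. This also answers a question of
S\"alzer and Lange. For the upper bound, elementary linear algebra is enough.
\end{abstract}

\section{Introduction}

A neural network (NN) that controls a vehicle or supports a medical decision should
come with guarantees on its behaviour. Many such guarantees amount to a negative
answer to an instance of the reachability problem \reach, which asks whether a
network maps some input obeying one set of linear constraints to an output obeying
another.

Katz et al.\ \cite{Katz17} stated that \reach is NP-complete for networks with ReLU
and identity activations. S\"alzer and Lange \cite{SL21,SL22} repaired both halves of
the proof. They also showed \cite[Thms.~3--6]{SL21} that NP-hardness survives each of
the following restrictions. Here $c,d$ are any fixed positive rationals, and a
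specification is simple if each of its constraints concerns a single variable.
\begin{enumerate}
\item[(a)] One hidden layer, output dimension one, and simple specifications.
\item[(b)] At most one non-zero incoming weight per ReLU node, and simple
  specifications.
\item[(c)] All weights and biases in $\{-c,0,d\}$, and simple specifications.
\item[(d)] All weights and biases in $\{-c,c\}$, and arbitrary specifications.
\end{enumerate}
Our aim is a simpler proof of this result, including all four restrictions.

The lower bounds in \cite{SL21} are reductions from \threesat. Some gadgets confine
each input to two values, others evaluate the formula, and the construction is adapted
for every restriction. Most of the effort goes into the parameters. The proof of (c)
uses seven kinds of gadgets, eight layers and a case distinction on whether $c\ge 1$.
The proof of (d) starts from that network, removes the zero weights by duplicating
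nodes and coupling inputs, and removes the zero biases by adding chains of nodes that
compensate for non-zero ones.

Shorter arguments are known for the structural restrictions. Nguyen \cite{Nguyen}
obtains (a) and (b) with a leaner discretisation gadget. Froese, Grillo and Skutella
\cite{FGS} express the cut function of a graph with one hidden layer, and maximising
this network over the unit cube gives a very short proof of (a); see
\cite[Remark~5]{Sol26}. Closest to our construction is that of Alkhouri, Atia and
Velasquez \cite{AAV22}. In designing a heuristic for independent sets, they show that
\begin{equation}\label{eq:aav}
  \sum_{i\in V}\ReLU\bigl(\theta_i-\tfrac12\bigr)
  \;-\;|V|\sum_{\{i,j\}\in E}\ReLU(\theta_i+\theta_j-1)
\end{equation}
has as its maximum on $[0,1]^V$ half the independence number of the graph $(V,E)$.
All of these networks use particular numerical parameters, and they rely on zero
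weights to keep a node from seeing the inputs that do not concern it. For (c) and (d)
we know of no proofs other than those of S\"alzer and Lange.

We take the idea of rewarding vertices and penalising edges from \eqref{eq:aav}. What
we add is the observation that zero parameters need not be simulated. If one and the
same non-zero number is used in their place throughout the hidden layer, then the
arguments of all hidden nodes are shifted by a common amount $t$. After subtracting
$\ReLU(t)$ once per vertex, no such shift can raise the maximum. A single inequality
(Lem.~\ref{lem:max}) thus deals with fractional inputs, zero weights and zero biases
together.

In Sec.~\ref{sec:complete} we prove NP-completeness. The upper bounds in
\cite{SL21,Nguyen} guess which ReLU nodes are active and then call a polynomial-time
algorithm for linear programming. We use the textbook argument for basic solutions
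(see \cite{Schrijver}) instead, in the form familiar from linear complementarity
problems. It makes the proof self-contained, and we claim no novelty for it. The lower
bound is proved directly for one hidden layer, one output, simple specifications and
two parameter values. In Sec.~\ref{sec:restricted} we read off (a)--(d), and
Sec.~\ref{sec:conclusion} contains some closing remarks.

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of \cite{SL21}. As in \cite{SL22}, all numbers in an instance
are rational. They are written in binary.

\begin{definition}
A \emph{neural network} $N$ consists of an input layer, some hidden layers and an
output layer of nodes. The value $o_v$ of an input node $v$ is the corresponding
coordinate of the input $\boldsymbol{x}$. Every other node $v$ has the value
\[
  o_v=\sigma_v\Bigl(\beta_v+\sum_u w_{uv}\,o_u\Bigr),
\]
where $u$ ranges over all nodes of the preceding layer. The numbers $w_{uv}$ are the
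\emph{weights} and $\beta_v$ is the \emph{bias}. For a hidden node, $\sigma_v$ is the
identity or the function $\ReLU(s)=\max(0,s)$, and we speak of an \emph{identity node}
or a \emph{ReLU node}. Output nodes are identity nodes, and their values form the
vector $N(\boldsymbol{x})$.
\end{definition}

An absent connection counts as a weight $0$. So if $0$ is not an admissible parameter,
then consecutive layers must be completely connected.

\begin{definition}
A \emph{specification} is a conjunction of non-strict linear inequalities. It is
\emph{simple} if each of them has the form $\gamma\cdot x\le\delta$ or
$\gamma\cdot x\ge\delta$ for a variable $x$ and constants $\gamma,\delta$.
\end{definition}

\begin{definition}
An instance of \reach consists of an NN $N$ and specifications
$\varphi_{\mathrm{in}}$ and $\varphi_{\mathrm{out}}$ over its inputs and outputs,
respectively. It is \emph{positive} if some real vector $\boldsymbol{x}$ satisfies
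$\varphi_{\mathrm{in}}$ while $N(\boldsymbol{x})$ satisfies $\varphi_{\mathrm{out}}$.
\end{definition}

A graph $G=(V,E)$ has vertex set $V=\{1,\dots,n\}$, and its edges are two-element
subsets of $V$. A set of vertices is \emph{independent} if it contains no edge, and
$\alpha(G)$ is the largest size of such a set. The problem \indset asks, given $G$ and
an integer $k$, whether $\alpha(G)\ge k$. It is the clique problem for the complement
of $G$ and hence NP-hard \cite{Karp72}. This is the only result from complexity theory
that we use.

\section{\reach Is NP-Complete}
\label{sec:complete}

\subsection{Membership in NP}

Every real number can be written as $p-q$ with $p,q\ge0$ and $pq=0$, and in such a
representation $p=\ReLU(p-q)$. The condition $pq=0$ is not linear, but it remains true
under any change of the variables that leaves zeros in place.

\begin{theorem}\label{thm:np}
\reach is in NP.
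\end{theorem}
\begin{proof}
Take two variables $p_v,q_v$ for each node $v$. Let $o_v$ stand for $p_v$ if $v$ is a
ReLU node, and for $p_v-q_v$ otherwise. For each non-input node write down the equation
$p_v-q_v=\beta_v+\sum_u w_{uv}o_u$. Express both specifications in the terms $o_v$,
and turn each inequality into an equation with a non-negative slack variable. After
clearing denominators we have an integer system $A\boldsymbol{\xi}=\boldsymbol{r}$ of
polynomial size. By the remark above, the instance is positive iff
\begin{equation}\label{eq:system}
  A\boldsymbol{\xi}=\boldsymbol{r},\qquad \boldsymbol{\xi}\ge 0,\qquad
  p_vq_v=0\ \text{ for all nodes } v
\end{equation}
has a real solution.

Let $\boldsymbol{\xi}$ be a solution with as few non-zero entries as possible. The
columns of $A$ that belong to these entries are linearly independent. Otherwise
$A\boldsymbol{\eta}=0$ for some $\boldsymbol{\eta}$ that has a positive entry and
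vanishes wherever $\boldsymbol{\xi}$ does, and
$\boldsymbol{\xi}-\varepsilon\boldsymbol{\eta}$ with
$\varepsilon=\min\{\xi_i/\eta_i \mid \eta_i>0\}$ is a solution of \eqref{eq:system}
with fewer non-zero entries. By Cramer's rule, the non-zero entries of
$\boldsymbol{\xi}$ are therefore, up to sign, quotients of subdeterminants of
$(A\mid\boldsymbol{r})$. These have polynomially many bits, since an $s\times s$
determinant with entries in $[-M,M]$ has absolute value at most $s!\,M^s$. So we can
guess $\boldsymbol{\xi}$ and check \eqref{eq:system} in polynomial time. \qed
\end{proof}

\subsection{NP-Hardness}

Let $G=(V,E)$ be a graph. For real numbers $t,z_1,\dots,z_n$ and a set $S\subseteq V$
put
\[
  h_S=\ReLU\Bigl(t+\sum_{i\in S}z_i\Bigr),
\]
and write $h_i$ for $h_{\{i\}}$. In particular, $h_\emptyset=\ReLU(t)$.

\begin{lemma}\label{lem:max}
Let $\lambda\ge1$. Over all $t\in\Real$ and $z_1,\dots,z_n\le1$, the function
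\[
  F=\sum_{i\in V}h_i-\lambda\Bigl(n\,h_\emptyset+\sum_{e\in E}h_e\Bigr)
\]
has maximum $\alpha(G)$.
\end{lemma}
\begin{proof}
Set $t=0$, and set $z_i=1$ on a largest independent set and $z_i=-1$ elsewhere. Then
$h_\emptyset$ and all $h_e$ vanish, and $F=\alpha(G)$.

Now take any $t$ and any $z_1,\dots,z_n\le 1$. Let each edge mark its endpoint with
the smaller $z$-value, choosing one of the two in case of a tie. The unmarked vertices
form an independent set.
\begin{itemize}
\item If $i$ is unmarked, we use $h_i\le h_\emptyset+1$, which holds as $z_i\le1$.
\item If $i$ is marked by $e=\{i,j\}$, we use $h_i\le h_\emptyset+h_e$. Indeed, either
  $z_i\le0$ and so $h_i\le h_\emptyset$, or $z_j\ge z_i>0$ and so $h_i\le h_e$.
\end{itemize}
Add up one such inequality per vertex. No edge is used twice, so
$\sum_i h_i\le\alpha(G)+n\,h_\emptyset+\sum_e h_e$. Since $\lambda\ge 1$ and all $h_S$
are non-negative, $F\le\alpha(G)$. \qed
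\end{proof}

For $t=0$, $\lambda=n$ and $z_i=2\theta_i-1$, the function $F$ is twice the function
\eqref{eq:aav} of \cite{AAV22}. Allowing every $t$ is what lets us compute $F$ with
only two parameter values.

\begin{theorem}\label{thm:hard}
Let $a,b\in\Rat$ with $ab<0$. \reach is NP-hard for simple specifications and NN that
have a single hidden layer consisting of ReLU nodes, output dimension one, and all
weights and biases in $\{a,b\}$.
\end{theorem}
\begin{proof}
By symmetry assume $|a|\le|b|$, so that $\lambda=-b/a\ge1$. Given an instance $(G,k)$
of \indset, we build a network with inputs $x_0,x_1,\dots,x_n$. For $S\subseteq V$, an
\emph{$S$-node} is a ReLU node with bias $b$ that gives weight $a$ to the $x_i$ with
$i\in S$ and weight $b$ to all other inputs, including $x_0$. Its value is $h_S$, where
\[
  t=b\,(1+x_0+x_1+\dots+x_n)\qquad\text{and}\qquad z_i=(a-b)\,x_i\quad(i\in V).
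\]
Every tuple $(t,z_1,\dots,z_n)$ arises from some input: solve for $x_1,\dots,x_n$
first and then for $x_0$.

The hidden layer consists of an $\{i\}$-node for each $i\in V$, an $e$-node for each
$e\in E$, and $n$ copies of the $\emptyset$-node. The output node has bias $a$. It
gives weight $a$ to the $\{i\}$-nodes and weight $b$ to all others, so its value is
\[
  y=a+a\sum_{i\in V}h_i+b\Bigl(n\,h_\emptyset+\sum_{e\in E}h_e\Bigr)=a\,(1+F).
\]
The simple specifications
\[
  \varphi_{\mathrm{in}}:=\bigwedge_{i\in V}(a-b)\cdot x_i\le1
  \qquad\text{and}\qquad
  \varphi_{\mathrm{out}}:=\tfrac1a\cdot y\ge k+1
\]
say that all $z_i\le1$ and that $F\ge k$. By Lem.~\ref{lem:max}, the instance is
positive iff $\alpha(G)\ge k$. It has $2n+|E|$ hidden nodes and can be written down in
polynomial time. \qed
\end{proof}

As an illustration, let $a=1$, $b=-1$, and let $G$ be the single edge $\{1,2\}$. The
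network computes
\begin{align*}
  y=1&+\ReLU(-1-x_0+x_1-x_2)+\ReLU(-1-x_0-x_1+x_2)\\
     &-\ReLU(-1-x_0+x_1+x_2)-2\ReLU(-1-x_0-x_1-x_2),
\end{align*}
where the factor $2$ stands for two identical nodes. Under $x_1,x_2\le\frac12$ its
maximum is $1+\alpha(G)=2$, attained at $(x_0,x_1,x_2)=(-1,\frac12,-\frac12)$.

The reduction does not depend on the inputs being unbounded. The maximiser in
Lem.~\ref{lem:max} satisfies $|x_i|\le 1/|a-b|$ for $i\in V$ and
$|x_0|\le1+n/|a-b|$. These bounds can be added to $\varphi_{\mathrm{in}}$ as simple
constraints without changing the answer.

\section{The Restricted Cases Follow at Once}
\label{sec:restricted}

Theorems~\ref{thm:np} and~\ref{thm:hard} show that \reach is NP-complete. It remains
to go through the restrictions (a)--(d) from the introduction. In each case,
membership in NP is given by Thm.~\ref{thm:np}.

\subsection{Restrictions on the Structure}

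Restriction (a) is part of the statement of Thm.~\ref{thm:hard}. For (b) we use hidden
identity nodes, as does the proof in \cite{SL21}.

\begin{corollary}
With simple specifications, \reach is NP-complete for NN of output dimension one in
which no ReLU node has more than one non-zero incoming weight.
\end{corollary}
\begin{proof}
Split each hidden node of the network in Thm.~\ref{thm:hard} into two. The first is an
identity node with the same incoming weights and bias. The second, in a new layer, is
a ReLU node with bias $0$ that reads only the first, with weight $1$. The network
still computes the same function. \qed
\end{proof}

\subsection{Restrictions on the Parameters}

\begin{corollary}\label{cor:param}
Let $P\subseteq\Rat$ be a finite set that contains a positive and a negative number.
With simple specifications, \reach is NP-complete for NN whose weights and biases all
lie in $P$, even if they have one hidden layer and one output.
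\end{corollary}
\begin{proof}
Apply Thm.~\ref{thm:hard} to two elements of $P$ of opposite sign. \qed
\end{proof}

The choice $P=\{-c,0,d\}$ gives (c). The choice $P=\{-c,c\}$ gives (d), and shows that
simple specifications are enough there too. The choice $P=\{-c,d\}$ settles the case
of one arbitrary positive and one arbitrary negative value, which is left open in
\cite[Sec.~5]{SL21}.

\section{Conclusion}
\label{sec:conclusion}

We have reproved the NP-completeness of \reach, together with all the restricted cases
of \cite{SL21}. The lower bounds rest on one inequality about graphs and one affine
change of variables. They show that the restrictions on depth, output dimension,
parameters and specifications can be imposed at the same time, and that neither sparse
connections nor any relation between the two parameter values, beyond their signs, is
needed for hardness.

The opposite signs are used in one place only, namely to let the output node reward
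vertices and penalise edges. Our reduction therefore says nothing about parameter sets
whose non-zero elements all have the same sign. Classifying those by depth and output
dimension would be a natural next step.

\end{document}
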